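# SECOND-ORDER ACCURACY AND LIMIT LAWS FOR A STOCHASTIC FIXED-POINT ALGORITHM AT REGULAR WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is gained by drawing new samples at every step of the fixed-point iteration for the Wasserstein barycenter of $K$ continuous non-parametric measures on $\mathbb R^d$, $d\ge2$. Errors are measured on smooth test functions. The barycenter is assumed to be regular: it has a smooth positive density on a smooth bounded connected domain, its optimal transport maps are smooth and non-degenerate, and strict complementarity holds. We analyze a particle algorithm with constant batch size that uses about $n$ samples per input, $O(K\log^3n)$ assignment problems and a few polynomial regressions. Suppose that its tuning level is small enough and that the exact iteration from its initial measure reaches that level. Then the output satisfies a central limit theorem at rate $\sqrt n$, centered at the true barycenter, when $d\le3$. When $d\ge4$ its error is $n^{-2/d}$ up to logarithms, and this exponent is attained. The exact empirical barycenter has the same limit law and the same exponent. In contrast, unless the inputs are translates and dilates of one another, the iteration that reuses one sample has fixed-points with bias of order at least $n^{-1/d}$.

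**Keywords:** Wasserstein barycenter, fixed-point iteration, central limit theorem, random matching, multi-marginal optimal transport

## 1. Introduction

When forecasts, posteriors or measurements from several sources are aggregated through a Wasserstein barycenter, the sources are usually available only through samples. The quantities reported in the end are moments and other expectations under the computed barycenter. One would like to know how accurate they are and how to attach confidence intervals to them. We address these questions for the fixed-point method.

**Definition 1.1** (Barycenter and fixed-point operator [1, 3])**.** Let $\nu_1,\dots,\nu_K\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$, and let $w_1,\dots,w_K>0$ sum to one. The *barycenter* $\bar\mu$ is the unique minimizer of
$$V(\mu):=\sum_{k=1}^Kw_k\mathcal W_2(\mu,\nu_k)^2 .$$
We write $\Delta(\mu):=V(\mu)-V(\bar\mu)$. For $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ we set $G(\mu):=\big[\sum_kw_kT^\mu_{\nu_k}\big]\sharp\mu$, where $T^\mu_{\nu_k}$ is the optimal transport (OT) map from $\mu$ to $\nu_k$.

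For inputs with bounded densities, Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [3] showed that $G^t(\rho_0)\to\bar\mu$ for every absolutely continuous $\rho_0$ if $G$ has only one fixed-point. Chen, Neufeld and Xiang [9] proved the same for a stochastic scheme that estimates the OT maps from new samples in every iteration. Their sample sizes grow without bound, and their theorem gives neither a rate nor a limit law. It also leaves open why one should resample, rather than draw one large sample and iterate on it as in [11].

We show that resampling matters for the exponent of the error. Optimal matchings of $n$ random points move them by about $n^{-1/d}$. With new samples, these displacements cancel to first order in every smooth average, and only their squares remain. With reused samples they need not cancel, since the iteration can stall on the discreteness of the sample.

All our results require a regular barycenter (Assumption 3.1), and they concern integrals $\mu(f)$ of smooth functions $f$. They are as follows.

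(i) We give a particle algorithm with constant batch size (Algorithm 1) that uses $n(1+o(1))$ samples per input. Assume that its level $\delta_0$ is a small enough constant and that $\inf_t\Delta(G^t(\rho_0))<\delta_0$. The latter holds under the uniqueness hypothesis of [9]. Then the output is asymptotically normal at rate $\sqrt n$ for $d\le3$, and has error $O_{\mathbb P}(n^{-2/d}\log^8n)$ for $d\ge4$ (Theorem 4.4).

(ii) For every $K\ge2$, the barycenter of the empirical measures has the same limit law for $d\le3$, and error $O(n^{-2/d})$ for $d\ge4$ (Theorem 5.1). In dimensions two and three, Algorithm 1 is therefore asymptotically as accurate as the exact solution of the multi-marginal problem, a linear program in $n^K$ variables.

(iii) Unless the inputs are translates and dilates of one another, the iteration with reused samples has fixed-points whose bias on some quadratic $f$ is at least of order $n^{-1/d}$ (Theorem 5.2).

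(iv) For $d\ge4$, the exponent $2/d$ in (i) and (ii) is attained by $f(x)=|x|^2$, and the centered limit law fails for this $f$ (Proposition 5.4).

The main tool is Proposition 3.8. An optimal value is semiconcave in the sample points, and it is stationary along flows that preserve their law. Together with a noise-stability inequality, these two facts force the divergence-free part of the displacement to be small. No structure specific to two marginals is needed.

### 1.1. Literature review

*Fixed-point methods and barycenters from samples.* Zemel and Panaretos [26] interpreted the iteration of [3] as gradient descent. A later version [10] of [9] gives conditions for geometric convergence in the number of iterations when the estimation errors are controlled. Carlier, Delalande and Mérigot [7] bounded the $\mathcal W_2$-error of the empirical barycenter under weak assumptions. Li, Zhu and Chen [19] obtained faster $\mathcal W_2$-rates from smooth density estimates, assuming strongly convex potentials. Heinemann, Munk and Zemel [15] analyzed resampling for discrete inputs. Limit laws have been studied when the number of inputs grows [2, 8], and with entropic regularization [18]. We know of no earlier published limit law for unregularized barycenters of $K\ge3$ sampled non-parametric densities in dimension $d\ge2$.

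*Fluctuations of empirical optimal transport.* Goldman and Huesmann [13] identified the Gaussian limit of the averaged displacement between a uniform sample and Lebesgue measure for $d=2,3$. González-Sanz, Mordant and Sheng [14] proved fast rates and a functional central limit theorem for empirical potentials. The closest work is that of Kono [17], who obtains central limit theorems for functionals of the empirical optimal matching of two measures for $d=2,3$. For $K=2$, item (ii) concerns a two-marginal plan, and we claim no novelty for its limit law in that case. Manole et al. [20] treat OT maps between density estimates, and Boïté, Delon and Nadjahi [5] study expected minibatch plans.

Linearizing the Monge–Ampère equation is standard in this literature, and was used for regularized barycenters in [8]. We also borrow iterate averaging from Polyak and Juditsky [24], and the interlacing of quadratic improvement with smoothing from Moser [22]. The path counting in Section 5.2 is of the kind used in Euclidean first-passage percolation [16].

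### 1.2. Organization

Section 2 fixes notation and collects known results. Section 3 develops the linearization. Section 4 presents the algorithm and its limit law. Section 5 treats methods based on a single sample, and the restriction on the dimension.

## 2. Notations and Preliminaries

### 2.1. Notations

Throughout, $d\ge2$ and $K\ge2$. We write $\mu(f):=\int f\,\mathrm d\mu$, and $|\cdot|$ for the Euclidean norm. The positive constants $C$ and $\kappa$ may change from line to line. They may depend on the inputs, the weights and the test function, but not on sample sizes or numbers of iterations. A *test function* is an $f\in\mathcal C^\infty(\mathbb R^d)$ with bounded Hessian. For $n\ge2$ we set
$$r_n:=\begin{cases}n^{-1}\log n,&d=2,\\ n^{-2/d},&d\ge3.\end{cases}$$

### 2.2. Matching rates, elliptic systems and polynomials

In this subsection, $\Omega\subset\mathbb R^d$ is a bounded connected open set with $\mathcal C^\infty$ boundary.

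**Lemma 2.1** (Matching rate)**.** *Let $\mu$ have a smooth density on $\overline\Omega$ that is bounded away from zero. The empirical measure $\sigma$ of $n$ i.i.d. samples from $\mu$ satisfies $\mathbb E\,\mathcal W_2(\sigma,\mu)^2\le Cr_n$.*

*Proof of Lemma 2.1.* We recall the argument of [4]. Run the reflecting diffusion with Dirichlet form $\int|\nabla u|^2\mathrm d\mu$ from $\sigma$ for a time $\tau$. The expected squared displacement is at most $2d\tau$. By the inequality $\mathcal W_2(\cdot,\mu)\le2\|\cdot-\mu\|_{\dot H^{-1}(\mu)}$ of [23], the expected squared distance from the resulting measure to $\mu$ is at most $4n^{-1}\sum_{j\ge1}e^{-2\tau\lambda_j}/\lambda_j$. Here the nonzero Neumann eigenvalues satisfy $\lambda_j\ge\kappa j^{2/d}$. Take $\tau=n^{-2/d}$. □

**Theorem 2.2** (Neumann regularity; see [21, Chapter 4])**.** *Let $\mathbf C$ be a smooth field of linear maps of $\mathbb C^{q\times d}$ on $\overline\Omega$, with $\operatorname{Re}(\mathbf Cp:\bar p)\ge\kappa|p|^2$ for all $p$. Suppose that $U\in H^1(\Omega;\mathbb C^q)$ and $F\in H^{m-1}$ satisfy*
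$$\int_\Omega\mathbf C\nabla U:\nabla\bar U'=\int_\Omega F:\nabla\bar U'\qquad\forall U'\in H^1(\Omega;\mathbb C^q).$$
*Then $\|U\|_{H^m}\le C(\|F\|_{H^{m-1}}+\|U\|_{H^1})$.*

The next lemma collects the classical inequalities of Markov, Nikolskii and Jackson. They apply because $\overline\Omega$ is a union of closed balls of a fixed radius, and because smooth functions on $\overline\Omega$ extend smoothly to $\mathbb R^d$.

**Lemma 2.3** (Polynomials)**.** *Every polynomial $p$ of degree at most $J\ge1$ satisfies $\|p\|_{\mathcal C^j(\overline\Omega)}\le C_jJ^{d+2j}\|p\|_{L^2(\Omega)}$. For every $u\in\mathcal C^\infty(\overline\Omega)$ and $r>0$, some such $p$ satisfies $\|u-p\|_{L^\infty(\Omega)}\le C_{u,r}J^{-r}$.*

## 3. Linearization at a Regular Barycenter

### 3.1. Settings

The following assumption is in force in the rest of the paper.

**Assumption 3.1** (Regular barycenter)**.**

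(i) The barycenter $\bar\mu$ is supported on $\overline\Omega$, where $\Omega$ is a bounded connected open set with $\mathcal C^\infty$ boundary. Its density $\rho\in\mathcal C^\infty(\overline\Omega)$ is positive on $\overline\Omega$.

(ii) Each OT map $T_k$ from $\bar\mu$ to $\nu_k$ is injective on $\overline\Omega$. It equals $\nabla\varphi_k$, where $\varphi_k\in\mathcal C^\infty(\overline\Omega)$ and $A_k:=\nabla^2\varphi_k\succeq\lambda\mathbf I_d$ for some $\lambda>0$.

Optimality of $\bar\mu$ gives $\sum_kw_kT_k(x)=x$ on $\overline\Omega$ [1]. Hence $\sum_kw_kA_k=\mathbf I_d$, and we may normalize so that $\sum_kw_k\varphi_k=|\cdot|^2/2$. Put $\chi_k(x):=x\cdot T_k(x)-\varphi_k(x)$. For $\boldsymbol z=(z_1,\dots,z_K)\in\overline\Omega^K$, put
$$b(\boldsymbol z):=\sum_kw_kT_k(z_k),\qquad c(\boldsymbol z):=\sum_kw_k\chi_k(z_k)-\tfrac12|b(\boldsymbol z)|^2 .$$

(iii) (Strict complementarity) $c(\boldsymbol z)>0$ unless $z_1=\dots=z_K$.

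The function $c$ is the multi-marginal cost minus the dual potentials. Thus (iii) says that the dual constraint is tight only on the support of the optimal plan.

**Remark 3.2** (Scope of the assumption)**.** Take any measure $\bar\mu$ as in (i), and any smooth strongly convex $\varphi_k$ on $\mathbb R^d$ with $\sum_kw_k\varphi_k=|\cdot|^2/2$. The measures $\nu_k=\nabla\varphi_k\sharp\bar\mu$ have barycenter $\bar\mu$ [1]. They satisfy Assumption 3.1, because with $b=b(\boldsymbol z)$,
$$c(\boldsymbol z)=\sum_kw_k\big[\varphi_k(b)-\varphi_k(z_k)-\nabla\varphi_k(z_k)\cdot(b-z_k)\big].$$
The deformations need not be small or commute.

For $K=2$, the assumption holds for all smooth densities bounded away from zero on smooth bounded uniformly convex domains. Indeed, the Brenier potential $u$ from $\nu_1$ to $\nu_2$ is then smooth and strongly convex up to the boundary [6], and $c=w_1w_2[u(y_1)+u^*(y_2)-y_1\cdot y_2]$ with $y_k=T_k(z_k)$. For $K\ge3$ we do not derive the assumption from smoothness of the inputs.

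For $x\in\mathbb R^d$, $\mu\in\mathcal P_2(\mathbb R^d)$ and a tuple $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_K)$ of probability measures on $\overline\Omega$, define
$$\Gamma(x,\boldsymbol z):=c(\boldsymbol z)+\tfrac12|x-b(\boldsymbol z)|^2,\qquad \mathcal E(\mu;\boldsymbol\sigma):=\min_{\gamma\in\Pi(\mu,\sigma_1,\dots,\sigma_K)}\int\Gamma\,\mathrm d\gamma ,$$
where $\Pi$ denotes the set of couplings. Let $\nabla_k$ be the gradient in $z_k$. Since $\nabla\chi_k(x)=A_k(x)x$,
$$\nabla_k\Gamma(x,\boldsymbol z)=w_kA_k(z_k)(z_k-x),\qquad\nabla_kc(\boldsymbol z)=\nabla_k\Gamma(x,\boldsymbol z)\big|_{x=b(\boldsymbol z)}.\tag{3.1}$$

**Lemma 3.3** (Reduced cost)**.** *The following statements hold.*

*(i) $\kappa\sum_k|z_k-x|^2\le\Gamma(x,\boldsymbol z)\le C\sum_k|z_k-x|^2$, and $\kappa\sum_k|z_k-z_1|^2\le c(\boldsymbol z)\le C\sum_k|z_k-z_1|^2$.*

*(ii) The difference $2\mathcal E(\mu;\boldsymbol\sigma)-\sum_kw_k\mathcal W_2(\mu,T_k\sharp\sigma_k)^2$ does not depend on $\mu$. The minimum defining $\mathcal E$ is attained by any coupling under which each pair $(x,T_k(z_k))$ is optimally coupled. In particular $\Delta(\mu)=2\mathcal E(\mu;\bar\mu,\dots,\bar\mu)$, which is comparable to $\mathcal W_2(\mu,\bar\mu)^2$.*

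*(iii) $|\mathcal E(\mu;\boldsymbol\sigma)^{1/2}-\mathcal E(\mu;\boldsymbol\sigma')^{1/2}|\le C\sum_k\mathcal W_2(\sigma_k,\sigma_k')$.*

*Proof of Lemma 3.3.* On the diagonal, $c$ and its gradient vanish. By (3.1), its Hessian there is the form
$$\boldsymbol v\mapsto\sum_kw_k(v_k-\bar v)\cdot A_k(v_k-\bar v),\qquad\bar v:=\sum_kw_kA_kv_k .$$
This form is positive definite on $\{v_1=0\}$. Taylor expansion at $(z_1,\dots,z_1)$ gives the bounds on $c$ near the diagonal. Assumption 3.1(iii) and compactness give them elsewhere. The bounds on $\Gamma$ follow because $|b(\boldsymbol z)-z_1|\le C\sum_k|z_k-z_1|$.

Statement (ii) follows by gluing optimal couplings along $\mu$, using
$$2\Gamma(x,\boldsymbol z)=\sum_kw_k|x-T_k(z_k)|^2-\sum_kw_k\big(|T_k|^2-2\chi_k\big)(z_k).$$

By (3.1) and (i), $|\nabla_k\Gamma|\le C\Gamma^{1/2}$. The intrinsic and Euclidean distances on $\overline\Omega$ are comparable, so $\Gamma^{1/2}$ is Lipschitz in $\boldsymbol z$, uniformly in $x$. Gluing and Minkowski's inequality now give (iii). □

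### 3.2. The linearized iteration

Fix $m:=d+4$. Let $\mathcal H$ be the space of $g\in H^m(\Omega)$ with $\bar\mu(g)=0$, with norm $\|\cdot\|$. We extend its elements to $\mathbb R^d$ by a fixed bounded linear extension operator. The extensions have derivatives up to order two bounded by $C\|g\|$.

For $g\in H^1(\Omega)$, let $P_kg$ be the solution with $\bar\mu(P_kg)=0$ of
$$\int A_k^{-1}\nabla P_kg\cdot\nabla\eta\,\mathrm d\bar\mu=\int\nabla g\cdot\nabla\eta\,\mathrm d\bar\mu\qquad\forall\eta\in H^1(\Omega).\tag{3.2}$$
By the Lax–Milgram theorem and Theorem 2.2, $P_k$ is bounded on $\mathcal H$. Set
$$P:=\sum_kw_kP_k,\qquad M:=I-P,\qquad\xi_k[g]:=\nabla g-A_k^{-1}\nabla P_kg .$$

We call a $\mathcal C^1$ vector field $\xi$ on $\overline\Omega$ *solenoidal* if $\int\xi\cdot\nabla\eta\,\math{d}\bar\mu=0$ for all $\eta\in H^1(\Omega)$. Such a field is tangent to $\partial\Omega$ and satisfies $\operatorname{div}(\rho\xi)=0$. Its flow therefore preserves $\overline\Omega$ and $\bar\mu$. By (3.2), $\xi_k[g]$ is solenoidal, and $\|\xi_k[g]\|_{\mathcal C^1}\le C\|g\|$.

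**Lemma 3.4** (Contraction in a smooth norm)**.** *The operator $P$ is invertible on $\mathcal H$, and $\|M^tg\|\le C\theta^t\|g\|$ for all $t\ge0$, where $\theta:=1-\lambda/2$.*

*Proof of Lemma 3.4.* By the spectral radius formula, it suffices to show that the spectrum of $P$ on the complexification of $\mathcal H$ lies in $[\lambda,1]$.

First consider mean-zero $H^1$ functions with the inner product $\langle g,g'\rangle=\int\nabla g\cdot\nabla g'\,\mathrm d\bar\mu$. By (3.2), $P_k$ is self-adjoint and
$$\langle P_kg,g\rangle=\sup_\zeta\int\big(2\nabla\zeta\cdot\nabla g-A_k^{-1}\nabla\zeta\cdot\nabla\zeta\big)\,\mathrm d\bar\mu .$$
Choosing $\zeta=\lambda g$ bounds this below by $\lambda\langle g,g\rangle$. Pointwise maximization bounds it above by $\int A_k\nabla g\cdot\nabla g\,\mathrm d\bar\mu$. Thus $\lambda\le P\le1$.

Consequently, for $\omega\notin[\lambda,1]$ and $f\in\mathcal H$, the equation $(P-\omega)g=f$ has a unique mean-zero solution $g\in H^1$. By the open mapping theorem, it remains to prove that $g\in H^m$. Put $\zeta_k:=P_kg$ and $Q(p):=\sum_kw_kA_k^{-1}p_k\cdot\bar p_k$. Since $\sum_kw_kA_k=\mathbf I_d$, the Cauchy–Schwarz inequality gives $|\sum_kw_kp_k|^2\le Q(p)$.

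*Case 1: $\omega\notin[0,1]$.* Substitute $g=\omega^{-1}(\sum_kw_k\zeta_k-f)$ into the equations (3.2), and sum them with weights $w_k$. This gives a Neumann system for $(\zeta_k)_k$ whose data are multiples of $\nabla f$. Up to the factor $\rho$, its pointwise quadratic form is
$$Q(p)-\omega^{-1}\Big|\sum_kw_kp_k\Big|^2\ \in\ Q(p)\,\{1-\tau/\omega:0\le\tau\le1\}.$$
The segment on the right does not contain $0$. After multiplication by a constant phase, the system therefore satisfies the hypothesis of Theorem 2.2. Hence $\zeta_k\in H^m$ and $g\in H^m$.

*Case 2: $0\le\omega<\lambda$.* We may take $f$ real. Use the unknowns $u_k:=\zeta_k-\lambda g$ and $g$. Test the $k$-th equation (3.2) with $w_k(\eta_k-\lambda v)$, sum over $k$, and add the equation
$$\Big\langle\sum_kw_ku_k+(\lambda-\omega)g,\ v\Big\rangle=\langle f,v\rangle .$$
At $\nabla u_k=\nabla\eta_k=p_k$ and $\nabla g=\nabla v=q$ the cross terms cancel, and the pointwise form equals
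$$Q(p)+(2\lambda-\omega)|q|^2-\lambda^2\sum_kw_kA_k^{-1}q\cdot q\ \ge\ Q(p)+(\lambda-\omega)|q|^2 .$$
Theorem 2.2 again gives $g\in H^m$. □

**Definition 3.5** (Influence functions)**.** For a test function $f$, let $f_0\in\mathcal H$ be the restriction of $f-\bar\mu(f)$ to $\Omega$. Set
$$\zeta_k^f:=P_kP^{-1}f_0,\qquad v(f)^2:=\sum_kw_k^2\,\bar\mu\big((\zeta_k^f)^2\big).$$

Since $\sum_kw_k\zeta_k^f=f_0$, we have $v(f)>0$ unless $f$ is constant on $\Omega$. The extension of $f_0$ agrees with $f-\bar\mu(f)$ to first order on $\overline\Omega$, so
$$|f(x)-\bar\mu(f)-f_0(x)|\le C\operatorname{dist}(x,\Omega)^2\qquad\forall x\in\mathbb R^d.\tag{3.3}$$

**Lemma 3.6** (Pointwise expansion)**.** *For $g\in\mathcal H$, $x\in\mathbb R^d$ and $\boldsymbol z\in\overline\Omega^K$,*
$$g(b(\boldsymbol z))=Mg(x)+\sum_kw_kP_kg(z_k)+\sum_k\xi_k[g](z_k)\cdot\nabla_k\Gamma(x,\boldsymbol z)+O\big(\|g\|\,\Gamma(x,\boldsymbol z)\big).$$

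*Proof of Lemma 3.6.* By Lemma 3.3(i), the points $x,z_1,\dots,z_K$ and $b(\boldsymbol z)$ are within $C\Gamma^{1/2}$ of one another. Expanding each $T_k$ at $z_1$ and using $\sum_kw_kA_k(z_1)=\mathbf I_d$, we obtain
$$b(\boldsymbol z)-x=\sum_kw_kA_k(z_k)(z_k-x)+O(\Gamma).$$
Up to errors $O(\|g\|\Gamma)$, it follows that
$$\begin{aligned}g(b(\boldsymbol z))-g(x)&=\sum_kw_k\nabla g(z_k)\cdot A_k(z_k)(z_k-x)\\&=\sum_kw_k\nabla P_kg(z_k)\cdot(z_k-x)+\sum_k\xi_k[g](z_k)\cdot\nabla_k\Gamma .\end{aligned}$$
Finally, $\nabla P_kg(z_k)\cdot(z_k-x)=P_kg(z_k)-P_kg(x)+O(\|g\|\Gamma)$. □

### 3.3. The solenoidal terms

The terms containing $\xi_k[g]$ in Lemma 3.6 are of first order in the displacement, and the marginals do not determine them. We control them using the randomness of the sample.

In this subsection, $\xi$ is solenoidal with $\|\xi\|_{\mathcal C^1}\le1$, and $\Phi_s$ is its flow. The vector $Z=(Z_1,\dots,Z_n)$ is an i.i.d. sample from $\bar\mu$, and $\Phi_sZ:=(\Phi_s(Z_i))_{i\le n}$ has the same law as $Z$.

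**Lemma 3.7** (Noise stability under a flow)**.** *For every Lipschitz function $W:\overline\Omega^n\to\mathbb R$,*
$$\mathbb E|W(\Phi_sZ)-W(Z)|^2\le C|s|\sum_{i=1}^n\mathbb E|\nabla_{z_i}W(Z)|^2 .$$

*Proof of Lemma 3.7.* Let $W=\sum_{I\subset\{1,\dots,n\}}W_I$ be the orthogonal Hoeffding decomposition in $L^2(\bar\mu^{\otimes n})$; see [12]. Let $\mathbb E_i$ integrate out the $i$-th variable. Let $R_i$ compose that variable with $\Phi_s$, and put $R:=\prod_iR_i$.

The $R_i$ are isometries that commute with every $\mathbb E_j$. They therefore preserve each component space, and $R_iW_I=W_I$ for $i\notin I$. Hence $\|(R-1)W_I\|_2$ is at most $2\|W_I\|_2$, and also at most $\sum_{i\in I}\|(R_i-1)W_I\|_2$. Multiplying these two bounds and applying the Cauchy–Schwarz inequality gives
$$\|(R-1)W\|_2^2\le2\sum_i\sum_{I\ni i}\|W_I\|_2\,\|(R_i-1)W_I\|_2\le2\sum_i\|W-\mathbb E_iW\|_2\,\|(R_i-1)W\|_2 .$$
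The Poincaré inequality for $\bar\mu$ bounds the first factor by $C\|\nabla_{z_i}W\|_2$. Integration along the measure-preserving flow bounds the second by $|s|\,\|\nabla_{z_i}W\|_2$. □

**Proposition 3.8** (Optimizers have a small solenoidal part)**.** *Let $\mathcal F$ be a family of nonnegative functions $F(z)=\sum_{i=1}^nF_i(z_i)$ on $\overline\Omega^n$, with $F_i\in\mathcal C^2(\overline\Omega)$. Suppose that $W:=\min_{F\in\mathcal F}F$ is attained at every point, and that for some $H$ and all $F\in\mathcal F$,*
$$\sum_i\sup\big(|\nabla F_i|+|\nabla^2F_i|\big)\le H,\qquad\sum_i|\nabla F_i(z_i)|^2\le\frac Hn\,F(z).\tag{3.4}$$
*For a random $F\in\mathcal F$, possibly depending on $Z$, put $D:=F(Z)-W(Z)$ and $B:=\sum_i\xi(Z_i)\cdot\nabla F_i(Z_i)$. Then the following hold, with $C$ depending also on $H$.*

*(i) $\mathbb E|B|\le C\big[(\mathbb EW(Z)/n)^{1/3}+(\mathbb ED)^{1/2}\big]$.*

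*(ii) If $D=0$ almost surely, then $\mathbb EB=0$ and $\mathbb EB^2\le C(\mathbb EW(Z)/n)^{2/3}$.*

*Proof of Proposition 3.8.* The function $W$ is Lipschitz. At an interior point where it is differentiable, every minimizing $F$ touches it from above and so has the same gradient. Thus $\sum_i|\nabla_{z_i}W|^2\le HW/n$ almost everywhere, and Lemma 3.7 gives
$$\mathbb E|W(\Phi_sZ)-W(Z)|^2\le C|s|\,\mathbb EW(Z)/n.\tag{3.5}$$
By the first bound in (3.4), for every $s\in\mathbb R$,
$$W(\Phi_sZ)\le F(\Phi_sZ)\le W(Z)+D+sB+Cs^2.\tag{3.6}$$
Using this for both signs of $s$, we get for every $s>0$
$$|B|\le Cs+\frac Ds+\frac1s\sum_\pm|W(\Phi_{\pm s}Z)-W(Z)|.$$
By (3.5), the last term has $L^2$-norm at most $C(\mathbb EW(Z)/(ns))^{1/2}$. Choose $s=(\mathbb EW(Z)/n)^{1/3}+(\mathbb ED)^{1/2}$, or let $s\downarrow0$ if this number is zero. This proves both moment bounds.

If $D=0$, then $B=\sum_i\xi(Z_i)\cdot\nabla_{z_i}W(Z)$ almost surely. Each summand has mean zero because $\xi$ is solenoidal. □

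We apply the proposition to transport costs, viewed as functions of the $k$-th sample while everything else is fixed. Each $F_i$ then has the form $\sum_\alpha p_{i\alpha}\Gamma_\alpha$, where $p_{i\alpha}\ge0$ and $\sum_\alpha p_{i\alpha}=1/n$. Here $\Gamma_\alpha$ is $\Gamma$ or $c$, with all arguments except $z_k$ frozen.

Since $|\nabla\Gamma_\alpha|^2\le C\Gamma_\alpha$, the second condition in (3.4) follows from the Cauchy–Schwarz inequality. The first condition always holds for $c$. By (3.1), it holds for $\Gamma$ whenever the first moment of the $x$-marginal is bounded.

## 4. Stochastic Fixed-Point Algorithm with Constant Batch Size

### 4.1. Settings

The state of the algorithm consists of $N$ particles $X_1,\dots,X_N$, which we identify with their empirical measure. We use two operations.

- A *step* draws a new i.i.d. batch of size $N$ from each $\nu_k$. It labels the batch $Y_{k,1},\dots,Y_{k,N}$ so that $\sum_i|X_i-Y_{k,i}|^2$ is minimal, breaking ties by any measurable rule. It then moves $X_i$ to $\sum_kw_kY_{k,i}$.
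- A *smoothing step of degree $J$* draws and labels the batches in the same way. It finds a polynomial map $\widehat p:\mathbb R^d\to\mathbb R^d$ of degree at most $J$ that minimizes $\sum_i|X_i-\widehat p(Y_{1,i})|^2$. It then moves $X_i$ to $\widehat p(Y_{1,i})$.

A step is a particle form of the conceptual scheme in [9], with a plain assignment in place of a shape-constrained OT map estimator. We set
$$L:=\lceil\log^2N\rceil,\qquad S:=\lceil\log^3N\rceil,\qquad n:=NS,$$
$$\delta_*:=N^{-3/(2\max\{d,4\})},\qquad a:=4d+8,\qquad J(\delta):=\lceil\delta^{-1/(8a)}\rceil .$$

> **Algorithm 1: Constant-batch stochastic fixed-point scheme**
>
> **Input:** samplers for $\nu_1,\dots,\nu_K$ and $\rho_0\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$, batch size $N$, level $\delta_0\in(0,1)$.
>
> 1. Draw $N$ i.i.d. particles from $\rho_0$ and perform $L$ steps. Set $\delta\leftarrow\delta_0$.
> 2. Perform a *round at level $\delta$*: $L-1$ steps followed by one smoothing step of degree $J(\delta)$.
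> 3. If $\delta>\delta_*$, set $\delta\leftarrow\max\{\delta^{3/2},\delta_*\}$ and return to Line 2.
> 4. Perform $L+S$ steps.
>
> **Output:** the average $\widetilde\mu_n$ of the last $S$ empirical measures.

There are $O(\log\log N)$ rounds. The algorithm thus draws $n(1+o(1))$ samples from each input, and solves $O(K\log^3n)$ assignment problems of size $N$.

### 4.2. Convergence analysis

We first study consecutive steps $\mu_0,\mu_1,\dots$ from a deterministic $N$-particle state with $\Delta(\mu_0)\le1$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by the first $t$ steps. Let $\sigma_{t,k}$ be the empirical measure of the $k$-th batch of step $t$, pulled back by $T_k$. It is the empirical measure of $N$ i.i.d. samples from $\bar\mu$. Put
$$\mathcal E_t:=\mathcal E(\mu_{t-1};\boldsymbol\sigma_t),\qquad h_t:=\sum_k\mathcal W_2(\sigma_{t,k},\bar\mu),\qquad U_t(g):=\sum_kw_k\,\sigma_{t,k}(P_kg).$$

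**Lemma 4.1** (One step)**.** *For $t\ge1$,*
$$\Delta(\mu_t)^{1/2}\le\Delta(\mu_{t-1})^{1/2}+Ch_t,\qquad\Delta(\mu_t)+\mathcal E_t\le C\Big[\Delta(\mu_0)+\Big(\sum_{s\le t}h_s\Big)^2\Big].\tag{4.1}$$
*Moreover, for $g\in\mathcal H$,*
$$\mu_t(g)=\mu_{t-1}(Mg)+U_t(g)+B_t(g)+Q_t(g),\tag{4.2}$$
*where $B_t$ and $Q_t$ are linear in $g$ and satisfy*
$$\mathbb E[B_t(g)\mid\mathcal G_{t-1}]=0,\qquad\mathbb EB_t(g)^2\le C\|g\|^2(\mathbb E\mathcal E_t/N)^{2/3},\qquad|Q_t(g)|\le C\|g\|\,\mathcal E_t .$$

*Proof of Lemma 4.1.* Let $X_i$ be the particles before step $t$, and let $\boldsymbol Z_i=(Z_{k,i})_k:=(T_k^{-1}(Y_{k,i}))_k$ be their partners. By Lemma 3.3(ii), $\mathcal E_t=N^{-1}\sum_i\Gamma(X_i,\boldsymbol Z_i)$. The new particles are $b(\boldsymbol Z_i)$, so
$$\mathcal E(\mu_t;\boldsymbol\sigma_t)\le\frac1N\sum_ic(\boldsymbol Z_i)\le\mathcal E_t .$$
Applying Lemma 3.3(iii) at both ends gives (4.1).

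Averaging Lemma 3.6 over $i$ gives (4.2), with
$$B_t(g):=\sum_k\frac1N\sum_i\xi_k[g](Z_{k,i})\cdot\nabla_k\Gamma(X_i,\boldsymbol Z_i).\tag{4.3}$$
Condition on $\mathcal G_{t-1}$ and on all batches of step $t$ except the $k$-th. Then $\mathcal E_t$ is a minimum, over all labelings, of functions of the $k$-th batch. These functions satisfy (3.4) with a fixed $H$, because $\Delta(\mu_0)\le1$ and all later particles lie in the compact set $b(\overline\Omega^K)$. Proposition 3.8(ii) therefore applies to the $k$-th term of (4.3). Jensen's inequality removes the conditioning. □

The initial error in $\mathcal W_2$ is of order $\Delta(\mu_0)^{1/2}$. The next proposition shows that only its square remains in the error on a test function.

**Proposition 4.2** (Averaged steps)**.** *Let $L,S\ge1$ be any integers, and put*
$$n:=NS,\qquad e:=\Delta(\mu_0)+(L+S)^2r_N,\qquad\widetilde\mu:=\frac1S\sum_{t=L+1}^{L+S}\mu_t .$$
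*For every test function $f$,*
$$\mathbb E\Big|\widetilde\mu(f)-\bar\mu(f)-\frac1S\sum_{t=L+1}^{L+S}\sum_kw_k\,\sigma_{t,k}(\zeta_k^f)\Big|\le C\Big[\theta^L+e+\Big(\frac en\Big)^{1/3}+\frac1{\sqrt{nS}}\Big].$$

*Proof of Proposition 4.2.* By (4.1) and Lemma 2.1, $\mathbb E[\Delta(\mu_t)+\mathcal E_t]\le Ce$ for $t\le L+S$. By (3.3), we may replace $f-\bar\mu(f)$ with $f_0$ at an expected cost of $Ce$. Iterating (4.2) gives
$$\mu_t(g)=\mu_0(M^tg)+\sum_{s=1}^t(U_s+B_s+Q_s)(M^{t-s}g).\tag{4.4}$$
Consequently,
$$\widetilde\mu(f_0)=O(\theta^L)+\frac1S\sum_{s=1}^{L+S}(U_s+B_s+Q_s)(g_s),\qquad g_s:=\sum_{t=\max\{s,L+1\}}^{L+S}M^{t-s}f_0 .$$

Put $g:=P^{-1}f_0$. For $s>L$ we have $g_s=g-M^{L+S-s+1}g$, and for $s\le L$ we have $\|g_s\|\le C\theta^{L-s}$. Lemma 3.4 thus yields
$$\sum_s\big\|g_s-\mathbb 1_{\{s>L\}}\,g\big\|\le C.$$

The $U_s$ are independent and centered, with $\mathbb EU_s(g')^2\le C\|g'\|^2/N$. Replacing $g_s$ by $\mathbb 1_{\{s>L\}}g$ in the $U$-terms therefore costs at most $C/(S\sqrt N)=C/\sqrt{nS}$ in $L^2$. What remains of these terms is the linear term in the statement.

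The $B$-terms are martingale differences. Their contribution has $L^2$-norm at most $CS^{-1/2}(e/N)^{1/3}\le C(e/n)^{1/3}$. The $Q$-terms contribute at most $Ce$ in $L^1$. □

To obtain a limit law from Proposition 4.2, we need a state with $\Delta=o(n^{-1/2})$. The rounds supply one. Each round converts accuracy on smooth functions back into accuracy in $\mathcal W_2$.

**Lemma 4.3** (One round)**.** *Let $\delta\in[\delta_*,1]$ and $\Delta(\mu_0)\le\delta$. Let $\mu^+$ be the result of a round at level $\delta$ started from $\mu_0$. With probability at least $1-CN^{-\kappa}$,*
$$\Delta(\mu^+)\le C\big(\delta^{7/4}+h_L^2\big),$$
*where $C$ and $\kappa$ do not depend on $\delta$ or $\mu_0$.*

*Proof of Lemma 4.3.* We may take $N$ large. Since $\delta\ge\delta_*\ge N^{-3/8}$, each of the numbers
$$L^2r_N,\qquad\theta^{L-1},\qquad N^{-1/2},\qquad(\delta/N)^{1/3}$$
is at most $CN^{-\kappa}\delta$. By (4.1), $\mathbb E\mathcal E_t\le C\delta$ for $t\le L$. By (4.1) and Markov's inequality, $\max_{t\le L}\mathcal E_t\le C\delta$ with probability at least $1-CN^{-\kappa}$.

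Let $X_i$ be the particles before the smoothing step. Write $Y_i:=Y_{1,i}$ and $Z_i:=T_1^{-1}(Y_i)$, and let $J:=J(\delta)$.

*Step 1: smooth averages of the residuals.* For a smooth vector field $\eta$ on $\overline\Omega$, put
$$\ell(\eta):=\frac1N\sum_i\eta(Z_i)\cdot(X_i-Z_i).$$
Let $g\in\mathcal H$ solve $\int A_1^{-1}(\eta-\nabla g)\cdot\nabla v\,\mathrm d\bar\mu=0$ for all $v\in H^1(\Omega)$. Then $\eta=\nabla g+A_1\xi$ with $\xi$ solenoidal, and $\|g\|+\|\xi\|_{\mathcal C^1}\le C\|\eta\|_{\mathcal C^m}$. By (3.1) and Taylor expansion,
$$\ell(\eta)=\mu_{L-1}(g)-\sigma_{L,1}(g)-\frac1{w_1N}\sum_i\xi(Z_i)\cdot\nabla_1\Gamma(X_i,\boldsymbol Z_i)+O(\|g\|\,\mathcal E_L).$$
Expand the first term by (4.4), and apply Proposition 3.8(ii) to the third. This gives $\ell=\ell'+\ell''$, where
$$|\ell'(\eta)|\le C\|\eta\|_{\mathcal C^m}\Big(\theta^{L-1}+\max_{t\le L}\mathcal E_t\Big),$$
$$\big(\mathbb E\,\ell''(\eta)^2\big)^{1/2}\le C\|\eta\|_{\mathcal C^m}\big(N^{-1/2}+(\delta/N)^{1/3}\big).$$

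*Step 2: simultaneous control of polynomials.* Let $(e_j)$ be an $L^2(\nu_1)$-orthonormal basis of the polynomial maps of degree at most $J$. It has $O(J^d)$ elements. Lemma 2.3, applied on the smooth domain $T_1(\Omega)$, gives
$$\sum_j\|e_j\circ T_1\|_{\mathcal C^m}^2\le CJ^{3d+4m}\le CJ^{2a}.$$
By Step 1 and Markov's inequality, with probability at least $1-CN^{-\kappa}$,
$$\Lambda:=\Big(\sum_j\ell(e_j\circ T_1)^2\Big)^{1/2}\le CJ^a\delta\le C\delta^{7/8}.$$

Write $\|q\|_N^2:=N^{-1}\sum_i|q(Y_i)|^2$. The empirical Gram matrix of $(e_j)$ has expected squared Hilbert–Schmidt distance to the identity at most $CJ^{4a}/N\le CN^{-1/2}$. So, with probability at least $1-CN^{-1/2}$, every polynomial map $q$ of degree at most $J$ satisfies $\|q\|_{L^2(\nu_1)}\le2\|q\|_N$.

*Step 3: the regression.* By Lemma 2.3, there is a polynomial map $p$ of degree at most $J$ with $|p-T_1^{-1}|\le CJ^{-7a}\le C\delta^{7/8}$ on $T_1(\overline\Omega)$. Put $q:=\widehat p-p$. On the events of Step 2, the normal equations give
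$$\|q\|_N^2=\ell(q\circ T_1)+\frac1N\sum_iq(Y_i)\cdot\big(Z_i-p(Y_i)\big)\le\big(2\Lambda+C\delta^{7/8}\big)\|q\|_N .$$
Hence $\|\widehat p-T_1^{-1}\|_N\le C\delta^{7/8}$, and so $\mathcal W_2(\mu^+,\bar\mu)\le C\delta^{7/8}+h_L$. The claim follows from Lemma 3.3(ii). □

We can now state the main result.

**Theorem 4.4** (Rate and limit law of Algorithm 1)**.** *Let Assumption 3.1 hold. There is $\bar\delta\in(0,1)$, depending only on the inputs and weights, with the following property. Fix $\delta_0\in(0,\bar\delta]$ and $\rho_0\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ such that*
$$\inf_{t\ge0}\Delta\big(G^t(\rho_0)\big)<\delta_0.\tag{4.5}$$
*Then the following statements hold for every test function $f$, as $N\to\infty$.*

*(i) If $d\in\{2,3\}$, then $\sqrt n\,\big(\widetilde\mu_n(f)-\bar\mu(f)\big)$ converges in law to $\mathcal N(0,v(f)^2)$.*

*(ii) If $d\ge4$, then $\widetilde\mu_n(f)-\bar\mu(f)=O_{\mathbb P}(n^{-2/d}\log^8n)$.*

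*Condition (4.5) holds whenever $\rho_0$ is sufficiently close to $\bar\mu$ in $\mathcal W_2$. It holds for every $\rho_0$ if $G$ has a unique fixed-point.*

*Proof of Theorem 4.4.* The last two assertions follow from Lemma 3.3(ii) and from [3, Theorem 3.6]. We prove the rest in three steps.

*Step 1: Line 1 reaches the level $\delta_0$.* Suppose that the current state converges in $\mathcal W_2$, in probability, to some $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$. By stability and uniqueness of optimal plans [25, Theorem 5.20], the empirical law of $(X_i,Y_{k,i})$ converges to $[\mathrm{id},T^\mu_{\nu_k}]\sharp\mu$ for every $k$. These limits are concentrated on graphs over the first variable, so they determine the limit of the joint empirical law. The next state therefore converges to $G(\mu)$, which is absolutely continuous [3].

By induction, the state after any fixed number $t_0$ of steps converges in probability to $G^{t_0}(\rho_0)$. Choose $t_0$ with $\Delta(G^{t_0}(\rho_0))<\delta_0$. The first inequality in (4.1) and the bound $\mathbb E\sum_{t\le L}h_t\le CLr_N^{1/2}\to0$ show that $\Delta\le\delta_0$ after Line 1, with probability tending to one.

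*Step 2: the rounds.* Let $C_0$ be the constant in the bound of Lemma 4.3. Choose $\bar\delta\in(0,1)$ with $C_0\bar\delta^{1/4}\le1/2$. In each round, $C_0h_L^2\le\delta_*/2$ with probability at least $1-CN^{-\kappa}$.

Condition on the state at the beginning of a round at level $\delta$. If that state has $\Delta\le\delta$, then the round ends with $\Delta\le\max\{\delta^{3/2},\delta_*\}$, except with probability $CN^{-\kappa}$. There are $O(\log\log N)$ rounds, and the last one has level $\delta_*$. Hence the state $\mu_0$ entering Line 4 satisfies
$$\Delta(\mu_0)=O_{\mathbb P}\big(\delta_*^{7/4}+r_N\big).$$
For $d\le3$ this is $O_{\mathbb P}(N^{-21/32})$. For $d\ge4$ it is $O_{\mathbb P}(r_N)$, since $\delta_*^{7/4}=N^{-21/(8d)}$.

*Step 3: averaging.* Apply Proposition 4.2 conditionally on $\mu_0$. Its linear term is a weighted sum of $K$ independent averages, each over $n$ bounded centered i.i.d. variables. After multiplication by $\sqrt n$, it converges in law to $\mathcal N(0,v(f)^2)$.

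For $d\le3$ we have $e=o_{\mathbb P}(n^{-1/2})$. Every remainder in Proposition 4.2 is then $o_{\mathbb P}(n^{-1/2})$, which proves (i). For $d\ge4$ we have $e=O_{\mathbb P}(S^{2+2/d}n^{-2/d})$, and $(e/n)^{1/3}\le e+n^{-1/2}$. This proves (ii). □

**Remark 4.5** (Confidence intervals)**.** Let $d\le3$ and let $f$ be non-constant on $\Omega$. Under the hypotheses of Theorem 4.4, the Student interval formed from a fixed number $q\ge2$ of independent runs has asymptotically exact coverage for $\bar\mu(f)$. The influence functions need not be computed. We do not give a data-driven choice of $\delta_0$.

## 5. Comparison with a Single Sample

In this section, $(Y_{k,j})_{j\le n}$, $k=1,\dots,K$, are independent i.i.d. samples from the inputs. Put $Z_{k,j}:=T_k^{-1}(Y_{k,j})$, and let $\sigma_k$ be the empirical measure of $(Z_{k,j})_{j\le n}$. The empirical objective is
$$V_n(\mu):=\sum_kw_k\mathcal W_2(\mu,T_k\sharp\sigma_k)^2 .$$

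An *arrangement* is a tuple $\pi=(\pi_1,\dots,\pi_K)$ of permutations of $\{1,\dots,n\}$. Its particles are $X_i^\pi:=\sum_kw_kY_{k,\pi_k(i)}$, and their empirical measure is $\mu_\pi$. Its cost is
$$\mathcal C(\pi):=\frac1n\sum_ic\big(Z_{1,\pi_1(i)},\dots,Z_{K,\pi_K(i)}\big)=\sum_kw_k\sigma_k(\chi_k)-\frac1{2n}\sum_i|X_i^\pi|^2.\tag{5.1}$$

### 5.1. The empirical barycenter

**Theorem 5.1** (Limit law of the empirical barycenter)**.** *Let Assumption 3.1 hold. Let $\widehat\mu_n$ be a random measure with $\varepsilon_n:=\mathbb E[V_n(\widehat\mu_n)-\min V_n]\le1$. For every test function $f$,*
$$\mathbb E\Big|\widehat\mu_n(f)-\bar\mu(f)-\sum_kw_k\sigma_k(\zeta_k^f)\Big|\le C\Big[r_n+\Big(\frac{r_n}n\Big)^{1/3}+\sqrt{\varepsilon_n}\Big].\tag{5.2}$$
*The same bound, without the last term, holds for $\widehat\mu_n=\mu_\pi$ when $\pi$ minimizes $\mathcal C$.*

*In particular, let $\varepsilon_n=o(1/n)$. If $d\le3$, then $\sqrt n\,(\widehat\mu_n(f)-\bar\mu(f))$ converges in law to $\mathcal N(0,v(f)^2)$. If $d\ge4$, then $\mathbb E|\widehat\mu_n(f)-\bar\mu(f)|=O(n^{-2/d})$.*

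*Proof of Theorem 5.1.* Put
$$W:=\min_{\gamma\in\Pi(\boldsymbol\sigma)}\int c\,\mathrm d\gamma=\min_\mu\mathcal E(\mu;\boldsymbol\sigma).$$
Matching every $\sigma_k$ optimally to $\sigma_1$ gives $\mathbb EW\le Cr_n$, by Lemmas 3.3(i) and 2.1.

Let $\gamma$ attain $\mathcal E(\widehat\mu_n;\boldsymbol\sigma)$. By Lemma 3.3(ii),
$$2\Big(\int c\,\mathrm d\gamma-W\Big)+\int|x-b(\boldsymbol z)|^2\,\mathrm d\gamma=V_n(\widehat\mu_n)-\min V_n,$$
and both terms on the left are nonnegative. Since $b$ is bounded and $f$ has bounded Hessian, it follows that $\mathbb E|\widehat\mu_n(f)-\int f\circ b\,\mathrm d\gamma|\le C\sqrt{\varepsilon_n}$.

Apply Lemma 3.6 with $x=b(\boldsymbol z)$ and $g=P^{-1}f_0$. Together with (3.1) and (3.3), it gives
$$f(b(\boldsymbol z))-\bar\mu(f)=\sum_kw_k\zeta_k^f(z_k)+\sum_k\xi_k[g](z_k)\cdot\nabla_kc(\boldsymbol z)+O(c(\boldsymbol z)).$$
Integrate this against $\gamma$. The first sum becomes $\sum_kw_k\sigma_k(\zeta_k^f)$. The last term has expected size $O(r_n+\varepsilon_n)$.

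For the $k$-th term of the second sum, condition on the other samples. Apply Proposition 3.8(i) to the family of costs indexed by nonnegative arrays on $\{1,\dots,n\}^K$ with uniform marginals. After Jensen's inequality, this proves (5.2). For arrangements the proof is the same, with the family indexed by tuples of permutations.

Finally, $r_n+(r_n/n)^{1/3}$ is $o(n^{-1/2})$ for $d\le3$ and $O(n^{-2/d})$ for $d\ge4$. □

### 5.2. Fixed-points when the sample is reused

Call an arrangement $\pi$ *stationary* if, for every $k$, the permutation $\pi_k$ is the unique minimizer of $\tau\mapsto\sum_i|X_i^\pi-Y_{k,\tau(i)}|^2$. The iteration that reuses the samples never leaves such a state, however it breaks ties. The next theorem shows that global optimality in Theorem 5.1 cannot be replaced by stationarity, even when $\Delta$ is of order $r_n$.

**Theorem 5.2** (First-order bias of fixed-points)**.** *Let Assumption 3.1 hold. Let $f$ be a test function such that $A_k\nabla f$ is not curl-free on $\Omega$ for some $k$. There is $\kappa>0$ such that, for all large $n$, some measurable choice $\check\pi$ of an almost surely stationary arrangement satisfies*
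$$\mathbb E\,\Delta(\mu_{\check\pi})\le Cr_n\qquad\text{and}\qquad\mathbb E\,\mu_{\check\pi}(f)-\bar\mu(f)\ge\kappa\,n^{-1/d}.$$
*A quadratic $f$ with the required property exists unless the inputs are translates and dilates of one another.*

*Proof of Theorem 5.2.* Suppose that $k=1$. The fields $\rho^{-1}(\partial_j\vartheta\,\mathbf e_i-\partial_i\vartheta\,\mathbf e_j)$, with $\vartheta\in\mathcal C_c^\infty(\Omega)$, are solenoidal. By hypothesis, one of them, $\xi$, satisfies $\|\xi\|_{\mathcal C^1}\le1$ and
$$\alpha:=-w_1\int\nabla f\cdot A_1\xi\,\mathrm d\bar\mu>0 .$$
Put $h:=n^{-1/d}$, $\ell:=\epsilon h$ and $s:=\epsilon^2h$. The small constant $\epsilon$ is chosen at the end, and the constants below do not depend on it.

*Step 1: a biased arrangement of nearly minimal cost.* Replace each $Z_{1,j}$ by $Z_{1,j}':=\Phi_s(Z_{1,j})$, where $\Phi_s$ is the flow of $\xi$. This does not change the joint law of the samples. Let $\pi'$ be the lexicographically first optimal arrangement for the modified samples. Let $X_i'$ be its particles for the modified samples, and $\mu'$ their empirical measure. By Theorem 5.1, $\mathbb E\mu'(f)=\bar\mu(f)+o(h)$.

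Now use the same permutations on the original samples. Then
$$X_i^{\pi'}=X_i'-sw_1(A_1\xi)\big(Z'_{1,\pi_1'(i)}\big)+O(s^2).$$
By Lemma 3.3(i), $\mathbb E\,n^{-1}\sum_i|X_i'-Z'_{1,\pi_1'(i)}|^2\le Cr_n$. Therefore
$$\mathbb E\,\mu_{\pi'}(f)=\bar\mu(f)+\alpha s+o(h).\tag{5.3}$$

Apply the second inequality of (3.6) to the modified sample, with flow time $-s$. Its linear term has mean zero by Proposition 3.8(ii), and the two optimal values have the same law. This gives
$$\mathbb ED\le Cs^2,\qquad\text{where }D:=\mathcal C(\pi')-\min_\pi\mathcal C(\pi).\tag{5.4}$$

*Step 2: descent to a stationary arrangement.* The sample points are almost surely distinct. If the current arrangement is not stationary, then one permutation $\pi_k$ can be changed so that the increments $u_i$ of $Y_{k,\pi_k(i)}$ are not all zero and satisfy $\sum_iX_i^\pi\cdot u_i\ge0$. By (5.1), this lowers $\mathcal C$ by at least $\frac{w_k^2}{2n}\sum_i|u_i|^2>0$.

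Start from $\pi'$ and always make the lexicographically first such change. The process ends at a stationary arrangement $\check\pi$. Along the way, $Y_{k,\pi_k(i)}$ performs a walk on the $k$-th sample. Let $q_{k,i}$ be the sum of the squared lengths of its hops. Then
$$\frac1n\sum_{k,i}q_{k,i}\le CD.\tag{5.5}$$
Since $\mathcal E(\mu_{\check\pi};\boldsymbol\sigma)\le\mathcal C(\pi')$ and $s^2\le Cr_n$, Lemma 3.3(iii) and (5.4) also give $\mathbb E\Delta(\mu_{\check\pi})\le Cr_n$.

*Step 3: the descent moves the particles very little.* The reason is that hops much shorter than $h$ cannot be chained. Put $\psi(r):=r/\ell-r^2/\ell^2$ and
$$R_{k,j}:=\ell\sum_{\text{paths}}\exp\Big(\sum_{\text{hops}}\psi(\text{length of the hop})\Big).$$
The outer sum runs over the self-avoiding paths in the $k$-th sample that start at $Y_{k,j}$ and have at least one hop.

There are at most $n^p$ such paths with $p$ hops. The density of $\nu_k$ is bounded, and $\int_{\mathbb R^d}e^{\psi(|y|)}\,\mathrm dy\le C\ell^d$. For small $\epsilon$ we thus obtain
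$$\mathbb ER_{k,j}\le\ell\sum_{p\ge1}(Cn\ell^d)^p\le C\epsilon^{d+1}h .$$

Erase the loops from each walk of Step 2, which does not increase its sum of squared hops. Use the identity $r=r^2/\ell+\ell\psi(r)$ for each remaining hop, and the inequality $x\le e^x$ for the sum of the $\psi$-terms. This gives
$$\big|Y_{k,\check\pi_k(i)}-Y_{k,\pi_k'(i)}\big|\le q_{k,i}/\ell+R_{k,\pi_k'(i)} .$$
Each $\pi_k'$ is a permutation, so the last terms sum over $i$ to $\sum_jR_{k,j}$. By (5.4) and (5.5),
$$\mathbb E\big|\mu_{\check\pi}(f)-\mu_{\pi'}(f)\big|\le C\big(s^2/\ell+\epsilon^{d+1}h\big)\le C\epsilon^3h .$$
Together with (5.3), this shows that the bias of $\mu_{\check\pi}(f)$ is at least $(\alpha\epsilon^2-C\epsilon^3)h-o(h)$. Fixing $\epsilon$ small proves the lower bound.

For the last assertion, suppose that $A_k\nabla f$ is curl-free for every quadratic $f$. Take $\nabla f(x)=\mathbf B(x-x_0)$ with $\mathbf B$ symmetric. Then $A_k(x_0)$ commutes with every such $\mathbf B$, so it is a scalar matrix. A Hessian that is everywhere scalar on a connected domain of dimension at least two is constant. Hence $T_k$ is a dilation followed by a translation. □

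**Remark 5.3.** For $d=2$, the bias in Theorem 5.2 has the same order as the Gaussian fluctuation in Theorem 5.1. For $d\ge3$ it has larger order. Proposition 4.2 with $N=n$ shows that steps with new samples remove this first-order bias, when started from the very same states. Theorem 5.2 is an existence statement: it does not say which fixed-point is reached from a given initialization.

### 5.3. The restriction on the dimension

**Proposition 5.4** (The exponent $2/d$ is attained)**.** *Let Assumption 3.1 hold, and let $f(x)=|x|^2$. Let $\mu$ be either an exact minimizer of $V_n$ or the output $\widetilde\mu_n$ of Algorithm 1. Then*
$$\mu(f)-\bar\mu(f)=n^{-1/2}\,\Xi_n-\beta_n,$$
*where $\Xi_n$ is centered and asymptotically normal, $\beta_n\ge0$, and $\mathbb P(\beta_n\ge\kappa n^{-2/d})\to1$. In particular, for $d\ge4$, the sequence $\sqrt n\,(\mu(f)-\bar\mu(f))$ has no centered Gaussian limit.*

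*Proof of Proposition 5.4.* By the proof of Theorem 5.1, an exact minimizer has the form $b\sharp\gamma$ with $\gamma\in\Pi(\boldsymbol\sigma)$. For any measure of this form, the definition of $c$ gives
$$(b\sharp\gamma)(f)-\bar\mu(f)=2\sum_kw_k(\sigma_k-\bar\mu)(\chi_k)-2\int c\,\mathrm d\gamma .$$
The first term is $n^{-1/2}\Xi_n$ and the second is $-\beta_n$. By Lemma 3.3(i), $\int c\,\mathrm d\gamma\ge\kappa\,\mathcal W_2(\sigma_1,\sigma_2)^2$.

For a small fixed $\epsilon$, the $\epsilon n^{-1/d}$-neighborhood of the second sample has $\bar\mu$-measure at most $1/2$. With probability at least $1-e^{-\kappa n}$, at least $n/4$ points of the first sample therefore lie outside it. On this event $\beta_n\ge\kappa n^{-2/d}$.

For Algorithm 1, apply the same argument to each of the last $S$ steps, with $N\le n$ in place of $n$. Then take a union bound and average.

If $d\ge4$, any limit law of $\sqrt n\,(\mu(f)-\bar\mu(f))$ is stochastically dominated by a normal law with mean $-\kappa$. It therefore cannot be a centered Gaussian. □
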